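# Depth-optimal Threshold Networks for $n$-bit addition need nearly $n^2$ connections

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-layer adders of Gupta and Poonacha have $O(n)$ threshold neurons but $\Theta(n^2)$ connections. We show that the second count can hardly be lowered. Every two-layer network of threshold gates which adds two $n$-bit numbers has $\Omega(n^2/\log\log n)$ connections. This holds for arbitrary real weights and any number of neurons, even when inputs are fed to both layers. The best earlier bound known to us is $\Omega(n\log n)$. We obtain the exact order $\Theta(n^2)$ when the hidden-to-output weights are bounded integers, as they are in those adders. For unrestricted weights, the same order follows from the Erdős–Rado sunflower conjecture for three petals, a proof of which has recently been announced.

We also give two sparse two-layer architectures with $O(n)$ neurons and unrestricted weights. One adds with $O(n\log n)$ connections using sigmoidal hidden neurons. The other computes two's complement with $O(n\log^2 n)$ connections using only threshold gates.

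## 1 Introduction

A ripple carry adder has $O(n)$ gates and $O(n)$ connections, but its delay grows with $n$. Gupta and Poonacha [1] gave three architectures, A1, A2 and A3, which bring the delay down to two layers of threshold gates and still use $O(n)$ neurons. The price is paid in connections. Even A3, the smallest of the three, has $n(n+1)$ of them in its first layer, since the neuron for each carry reads all the lower bits of both numbers. Every connection is a weight to be realized, so it is natural to ask whether this price is necessary.

Throughout, a *two-layer network* has hidden neurons which read inputs, and output neurons which are threshold gates reading hidden neurons and possibly inputs. It is a *threshold network* if the hidden neurons are also threshold gates. A *connection* is a nonzero weight. Our main result is that a two-layer threshold network for $n$-bit addition needs

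- $\Omega(n^2/\log\log n)$ connections, with no restriction on the weights;
- $\Omega(n^2/U)$ connections, if the hidden-to-output weights are integers of magnitude at most $U$ (A1, A2 and A3 have $U\le2$);
- $\Omega(n^2)$ connections with no restriction on the weights, given the Erdős–Rado sunflower conjecture [2] for three petals.

A proof of that conjecture in a preprint by OpenAI is reported in [3]. We have not examined the proof, and the first two bounds do not depend on it.

The best earlier bound for addition that we know is $\Omega(n\log n)$, obtained from the connectivity which the graph of an adder must have [4, 5]. That method applies to arbitrary Boolean nodes, for which it cannot give more. Larger bounds are known for two-layer threshold networks computing other functions, namely $\Omega(n^2/\log n)$ for parity (see [6]) and nearly $n^{5/2}$ for Andreev's function [7]. These do not transfer to addition, which has polynomial size constant depth AND/OR circuits and so contains no long parity as a subfunction.

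Our approach is to study the hidden neurons fed by a single input bit. We isolate them by taking a difference in that bit, as Paturi and Saks [8] did for parity. These neurons must determine how far a carry travels. The main new step shows that any $m$ threshold gates, once symmetrized, act as $m$ equality tests on a set of density $2^{-O(m)}$. Equality tests which determine the length of a carry chain then give a large family of sets with no sunflower.

The rest of the paper has four sections. In §2, we construct a sparse adder with sigmoidal hidden neurons. In §3, we adapt it to two's complement with threshold gates. These two constructions mark the limits of the lower bound, which is proved in §4 and can be read independently. In §5, we summarize and list open problems.

We write $a_j,b_j,s_j$ for the bits of $A$, $B$ and $A+B$, with position $0$ least significant. The carry out of position $j$ is $c_j$, and $c_{-1}=0$. Logarithms are to base 2, and $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

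## 2 Development of a Sparse Architecture

### 2.1 Sum bits in terms of blocks

By padding with zeros, we may take $n$ to be a power of two. Let

$$z_j \overset{\text{def}}{=} a_j+b_j-1\in\{-1,0,1\}. \tag{1}$$

Then $c_{j-1}=1$ exactly when the highest nonzero digit among $z_0,\dots,z_{j-1}$ exists and is $+1$. Also, $s_j=c_{j-1}$ if $z_j\ne0$, and $s_j=1-c_{j-1}$ if $z_j=0$.

As in parallel prefix computation [9], we halve $\{0,\dots,n-1\}$ repeatedly. Each resulting interval $I$ with $|I|\ge2$ is a *block*, with lower half $L_I$ and upper half $R_I$. Let $\mathcal C_j$ be the set of blocks with $j\in R_I$. It has at most $\log n$ members, all of different sizes, and their lower halves partition $\{0,\dots,j-1\}$. For $I\in\mathcal C_j$, the lower halves of the smaller members of $\mathcal C_j$ cover exactly the positions of $R_I$ below $j$.

**Lemma 1** *Suppose that real functions $P_I$ and $\Phi_{I,j}$ (for $j\in R_I$) satisfy the following on a given set of inputs.*

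*(a) $P_I=0$ if $z$ vanishes on $L_I$. Otherwise $P_I$ has the sign of the highest nonzero digit in $L_I$.*

*(b) If $z$ vanishes on the positions of $R_I$ below $j$, then $\Phi_{I,j}>0$ when $z_j\neq0$, and $\Phi_{I,j}<0$ when $z_j=0$.*

*Then, on these inputs and for sufficiently large $\lambda$,*

$$F_j=1-2z_j^2+\sum_{I\in\mathcal C_j}\lambda^{n/|I|}\,P_I\,\Phi_{I,j} \tag{2}$$

*is positive when $s_j=1$ and negative when $s_j=0$.*

**Proof**

Case (i): All digits below $j$ vanish. Then $c_{j-1}=0$ and $F_j=1-2z_j^2$, which has the required sign.

Case (ii): Some digit below $j$ is nonzero. Let $I$ be the smallest block of $\mathcal C_j$ with $P_I\ne0$. Then $z$ vanishes on the positions of $R_I$ below $j$, and the sign of $P_I$ gives $c_{j-1}$. By Table 1, $P_I\Phi_{I,j}$ has the required sign. Smaller blocks contribute zero to (2), and all the remaining terms carry lower powers of $\lambda$. Since there are finitely many inputs, one $\lambda$ serves for all. ∎

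| $z_j$ | $c_{j-1}$ | $s_j$ | sign of $P_I$ | sign of $\Phi_{I,j}$ |
|---|---|---|---|---|
| $\pm1$ | 1 | 1 | $+$ | $+$ |
| $\pm1$ | 0 | 0 | $-$ | $+$ |
| 0 | 1 | 0 | $+$ | $-$ |
| 0 | 0 | 1 | $-$ | $-$ |

Table 1: Signs in the leading term of (2).

### 2.2 Architecture with sigmoidal neurons

A sigmoidal neuron applies $\varphi(t)=1/(1+e^{-t})$ to an affine function of its inputs. Such neurons are known to save connections for symmetric functions in three layers [10]. For addition, they do so in two.

**Theorem 1** *With sigmoidal hidden neurons and unrestricted weights, $n$-bit addition has a two-layer network with $O(n)$ neurons and $O(n\log n)$ connections. Inputs are fed to the first layer only.*

**Proof** Let

$$P_I=\sum_{l\in L_I}2^lz_l,\qquad Q_I=\sum_{l\in R_I}4^{-l}z_l,\qquad \Phi_{I,j}=4^{2j+1}Q_I^2-1. \tag{3}$$

Condition (a) is clear. Under the hypothesis of (b), $|Q_I|\ge\frac23 4^{-j}$ if $z_j\ne0$, and $|Q_I|\le\frac134^{-j}$ if $z_j=0$. Hence (b) holds. Now

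$$6P_IQ_I^2=(P_I+Q_I)^3+(P_I-Q_I)^3-2P_I^3. \tag{4}$$

Thus $F_j$ is an affine combination of $z_j^2$ and, for each $I\in\mathcal C_j$, the four functions $P_I$, $P_I^3$ and $(P_I\pm Q_I)^3$. These four do not depend on $j$.

We obtain powers by finite differences, as in [11]. Choose $t_0$ at which the first three derivatives of $\varphi$ are nonzero. For $p=1,2,3$,

$$v^p=\lim_{\eta\to0}\ \frac{1}{\eta^p\varphi^{(p)}(t_0)}\sum_{r=0}^{p}(-1)^{p-r}\binom pr\varphi(t_0+r\eta v). \tag{5}$$

So each of the above powers of an affine function is approximated arbitrarily well using at most three neurons. As $F_j$ is never zero, a small enough $\eta$ preserves its sign on all inputs. The final carry is given by the sign of $\sum_l2^lz_l-\frac12$ and takes one more hidden neuron.

There are $n-1$ blocks, each with $O(1)$ neurons reading at most $2|I|$ inputs, and $\sum_I|I|=n\log n$. The terms $z_j^2$ take $O(n)$ neurons and connections in all. Each output reads $O(\log n)$ neurons. ∎

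## 3 Extension of the Architecture to two's complement

Two's complement is among the functions to which the architectures of [1] are extended. For it, Lemma 1 can be realized with threshold gates, because the digits take only two values.

**Theorem 2** *With unrestricted weights, the two's complement of an $n$-bit number has a two-layer threshold network with $O(n)$ neurons and $O(n\log^2n)$ connections.*

**Proof** The bits of $-A \bmod 2^n$ are the complements of the low $n$ bits of $A+(2^n-1)$. We therefore apply Lemma 1 with all $b_l=1$, so that $z_l=z_l^2=a_l$.

Let $P_I$ be the OR of the bits $a_l$, $l\in L_I$. Put $M=1+\max R_I$. Let $q_I=M-l$, where $l$ is the lowest position in $R_I$ with $a_l=1$, and let $q_I=0$ if there is no such position. Then $P_I$ and $\Phi_{I,j}=q_I-(M-j-\frac12)$ satisfy (a) and (b).

The $t$-th binary digit of $q_I$ is the threshold function

$$q_{I,t}=\Big[\sum_{l\in R_I}\sigma_l\,2^{M-l}a_l\ge1\Big], \tag{6}$$

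where $\sigma_l=1$ if the $t$-th digit of $M-l$ is 1, and $\sigma_l=-1$ otherwise. This is because the lowest nonzero position outweighs all the others. Adding large negative weights on $L_I$ to (6) shows that $(1-P_I)q_{I,t}$ is also a threshold function. Hence $P_Iq_{I,t}$ is a difference of two threshold functions.

It follows that all the products $P_I\Phi_{I,j}$ of one block are linear combinations of the same $O(\log|I|)$ neurons, each reading at most $|I|$ inputs. Summing over blocks gives $O(n)$ neurons and $O(n\log^2n)$ first-layer connections. Each output reads $O(\log^2 n)$ nodes. ∎

## 4 On optimality of A1, A2 and A3

We now show that no comparable saving is possible for addition with threshold gates.

Three distinct sets form a *sunflower* if their three pairwise intersections are equal. Let $\Delta(m)$ be the largest size of a family of $m$-element sets containing no such triple. Bell, Chueluecha and Warnke [12], sharpening the work of Alweiss, Lovett, Wu and Zhang [13], proved that for an absolute constant $K$,

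$$\Delta(m)\le (K\log m)^m\qquad(m\ge2). \tag{7}$$

The Erdős–Rado conjecture for three petals is the statement that for an absolute constant $K$,

$$\Delta(m)\le K^m\qquad(m\geq 1). \tag{8}$$

**Theorem 3** *There is an absolute constant $C$ with the following property. Consider a two-layer threshold network computing $s_0,\dots,s_{n-1}$. Let $0\le i\le n-2$ and $N=n-1-i$, and suppose that $a_i$ feeds $d$ hidden neurons. Then $d\ge1$, and*

*(a) $2^N\le C^d\,\Delta(2d)$;*

*(b) $N\le CUd$, if the hidden-to-output weights are integers of magnitude at most $U$, where $U\geq1$.*

*The same holds for $b_i$.*

For comparison, $a_i$ feeds $N+1$ hidden neurons in A3. The proof proceeds as follows.

- **STEP 1** (§4.1): The $d$ neurons give $2d$ threshold functions which locate the first difference between two $N$-bit strings.
- **STEP 2** (§4.2, §4.3): On a large set of strings, these functions can be replaced by equality tests.
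- **STEP 3** (§4.4): Few equality tests cannot locate the first difference on a large set.

### 4.1 Neurons fed by one input

For $x,y\in\{0,1\}^N$, let $\delta(x,y)$ be the least $l$ with $x_l\ne y_l$, and let $\delta(x,x)=N+1$. Given $x$, $y$ and a bit $c$, we apply the input

$$a_l=b_l=0\ \ (l<i),\qquad a_i=c,\ \ b_i=1,\qquad a_{i+l}=x_l,\ \ b_{i+l}=1-y_l\ \ (1\le l\le N). \tag{9}$$

The carry out of position $i$ is $c$, and position $i+l$ passes on its incoming carry when $x_l=y_l$. Hence, for $1\le j\le N$,

$$s_{i+j}=\begin{cases}c&\text{if }\delta(x,y)=j,\\ 1-c&\text{if }\delta(x,y)>j.\end{cases} \tag{10}$$

Let $G_j(x,y,c)$ be the weighted sum at the output neuron for $s_{i+j}$, minus its threshold. Thus $s_{i+j}=[G_j\ge0]$. Put $D_j(x,y)=G_j(x,y,1)-G_j(x,y,0)$. From (10),

$$D_j(x,y)>0\ \text{ if }\delta(x,y)=j,\qquad D_j(x,y)<0\ \text{ if }\delta(x,y)>j. \tag{11}$$

In this difference, the hidden neurons not fed by $a_i$ cancel, and the direct connections from inputs leave only a constant. Each of the other $d$ hidden neurons gives two threshold functions of $(x,y)$, one for each value of $c$. Calling these $g_1,\dots,g_m$, with $m=2d$, we get

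$$D_j(x,y)=v_{j0}+\sum_{u=1}^m v_{ju}\,g_u(x,y). \tag{12}$$

For $u\ge1$, the coefficient $v_{ju}$ is a hidden-to-output weight or its negative. By (11), $D_1$ is not constant, so $d\ge1$.

### 4.2 Order of magnitude of a weighted sum

For $v\ne0$, call $e(v)=\lfloor\log|v|\rfloor$ the *exponent* of $v$. A weighted sum of bits can have many different exponents. We show that the exponent nevertheless has bounded Shannon entropy $H$. The count in the proof is essentially a lemma of Goemans (see [14]), and the split into large and small weights is in the manner of [15].

**Lemma 2** *There is an absolute constant $H_0$ such that, if $\ell$ is a real affine function with no zero on $\{0,1\}^N$ and $x$ is uniform on $\{0,1\}^N$, then $H(e(\ell(x)))\le H_0$.*

**Proof** Write $\ell=\gamma_0+\sum_{l\ge1}\gamma_l\xi_l$, where the $\xi_l$ are independent uniform signs, $|\gamma_1|\ge|\gamma_2|\ge\cdots$, and $\gamma_l=0$ for $l>N$. For every $h\ge2$ we construct a set $E_h$ of integers with

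$$|E_h|=O(h\log h),\qquad \Pr[e(\ell)\notin E_h]=O(h^{-1/2}). \tag{13}$$

All implied constants are absolute. Let

$$\alpha=\gamma_0+\sum_{1\le l\le h}\gamma_l\xi_l,\qquad \beta=\sum_{l>h}\gamma_l\xi_l,\qquad \tau=\Big(\sum_{l>h}\gamma_l^2\Big)^{1/2}.$$

First, the nonzero values of $\alpha$ have $O(h\log h)$ different exponents. Indeed, if they have at least $2t-1$, we can choose $t$ values whose exponents differ pairwise by at least 2. In order of magnitude, each of these is more than twice the next, so their $2^t$ subset sums are distinct. Each subset sum is a combination of $\gamma_0,\dots,\gamma_h$ with integer coefficients in $[-t,t]$. Hence $2^t\le(2t+1)^{h+1}$, which gives $t=O(h\log h)$.

If $\tau=0$, then $\ell=\alpha$. We take these exponents as $E_h$, and the probability in (13) is zero. Now let $\tau>0$. We claim that

$$\Pr[\,|\ell|<\tau/h\,]=O(h^{-1/2}). \tag{14}$$

Case (i): $|\gamma_h|\ge\tau/h$. The Littlewood–Offord inequality of Erdős [16] states that a randomly signed sum of $h$ numbers, each of magnitude at least $\theta>0$, lies in a given open interval of length $2\theta$ with probability at most $\binom h{\lfloor h/2\rfloor}2^{-h}\le h^{-1/2}$. Conditioning on $\beta$ and taking $\theta=\tau/h$ gives (14).

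Case (ii): $|\gamma_h|<\tau/h$. By the Berry–Esseen theorem, the distribution function of $\beta/\tau$ differs from the standard normal one by $O(\sum_{l>h}|\gamma_l|^3/\tau^3)=O(1/h)$. So $\beta/\tau$ lies in a given interval of length $2/h$ with probability $O(1/h)$. Conditioning on $\alpha$ gives (14).

Also, $\Pr[|\beta|>h\tau]\le h^{-2}$ by Chebyshev's inequality. Outside this event and the event in (14), there are two possibilities. Either $\tau/h\le|\ell|\le2h\tau$, which allows $O(\log h)$ exponents. Or $|\ell|>2h\tau\ge2|\beta|$, in which case $|\ell|/2<|\alpha|<3|\ell|/2$ and $e(\ell)$ is within 1 of $e(\alpha)$. Collecting all these exponents in $E_h$ proves (13).

Let $T$ be the least $t\ge1$ with $e(\ell)\in E_{4^t}$. It is finite, since $\tau=0$ for $h\ge N$. By (13), $\Pr[T>t]=O(2^{-t})$, so $\mathbb E\,T=O(1)$. Gibbs' inequality, applied with the distribution $(2^{-t})_{t\ge1}$, gives $H(T)\le\mathbb E\,T$. Therefore

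$$H(e(\ell))\le H(T)+H(e(\ell)\mid T)\le \mathbb E\,T+\mathbb E\log|E_{4^T}|=O(\mathbb E\,T)=O(1).\qquad∎$$

### 4.3 Threshold gates as equality tests

**Lemma 3** *Let $H_1=H_0+\log6$. For any threshold functions $g_1,\dots,g_m$ of $(x,y)\in\{0,1\}^{N}\times\{0,1\}^N$, there are a set $X\subseteq\{0,1\}^N$ with $|X|\ge2^{N-H_1m}$, signs $\epsilon_u\in\{-1,1\}$ and maps $r_u:X\to\mathbb Z$ such that*

$$g_u(x,y)+g_u(y,x)=1+\epsilon_u\,[r_u(x)=r_u(y)] \tag{15}$$

*for all $x,y\in X$ and $1\le u\le m$.*

**Proof** Consider one function $g$. After moving its threshold slightly, we can write $g(x,y)=[p(x)>q(y)]$, where $p$ and $q$ are affine and $p(x)\ne q(y)$ for all $x,y$. Let $\ell(x)=p(x)-q(x)$, and let $J(x)$ be the closed interval with end points $p(x)$ and $q(x)$.

Suppose that $\ell(x)$ and $\ell(y)$ have the same sign $\epsilon$. If $J(x)$ and $J(y)$ are disjoint, exactly one of $g(x,y)$ and $g(y,x)$ is 1. If they meet, the right end point of each exceeds the left end point of the other. Then both values are 1 when $\epsilon=1$, and both are 0 when $\epsilon=-1$. Thus

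$$g(x,y)+g(y,x)=1+\epsilon\,[J(x)\cap J(y)\ne\emptyset]. \tag{16}$$

With $e=e(\ell(x))$, define $r(x)=\lceil 2^{-e}\min J(x)\rceil$. The length of $J(x)$ lies in $[2^e,2^{e+1})$, so

$$r(x)2^e\in J(x)\subset\big((r(x)-1)2^e,\ (r(x)+2)2^e\big). \tag{17}$$

Let the *type* of $x$ consist of the sign of $\ell(x)$, the exponent of $\ell(x)$, and $r(x)\bmod3$. Suppose that $x$ and $y$ have the same type. If $r(x)=r(y)$, their intervals meet by (17). Otherwise $|r(x)-r(y)|\ge3$, and their intervals are disjoint, again by (17). So (16) takes the form (15) for any two strings of the same type.

By Lemma 2, the type of a uniform $x$ has entropy at most $H_1$. The list of its types for $g_1,\dots,g_m$ therefore has entropy at most $H_1m$. Hence some value of this list has probability at least $2^{-H_1m}$. We take $X$ to be the set of strings with that value. ∎

### 4.4 Proof of Theorem 3

We apply Lemma 3 to the functions in (12). For $x,y\in X$,

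$$\bar D_j(x,y)\overset{\text{def}}{=}D_j(x,y)+D_j(y,x)=w_{j0}+\sum_{u=1}^mw_{ju}\,[r_u(x)=r_u(y)], \tag{18}$$

where $w_{j0}$ is a constant and $w_{ju}=\epsilon_uv_{ju}$ for $u\ge1$. Since $\delta$ is symmetric, $\bar D_j$ also satisfies (11). To each $x\in X$ we attach the $m$-element set

$$\Gamma(x)=\{(u,r_u(x)):1\le u\le m\}. \tag{19}$$

**(a):** By (18), the intersection $\Gamma(x)\cap \Gamma(y)$ determines every $\bar D_j(x,y)$. It therefore determines $\delta(x,y)$, which by (11) is the least $j$ with $\bar D_j(x,y)>0$, or $N+1$ if there is none.

In particular, $\Gamma(x)=\Gamma(y)$ implies $\delta(x,y)=\delta(x,x)$, that is, $x=y$. So the sets $\Gamma(x)$ are distinct.

Suppose that $\Gamma(x),\Gamma(x'),\Gamma(x'')$ form a sunflower. Then $\delta(x,x')$, $\delta(x,x'')$ and $\delta(x',x'')$ have a common value $j\le N$. The three bits $x_j,x'_j,x''_j$ are then pairwise different, which is impossible. Hence

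$$2^{N-H_1m}\le|X|\le\Delta(m). \tag{20}$$

As $m=2d$, this proves (a) for any $C\geq4^{H_1}$.

**(b):** Here no bound on sunflowers is needed. Let $\chi(x)$ be the incidence vector of $\Gamma(x)$, so that $\|\chi(x)\|^2=m$ in the Euclidean norm. For nonempty $Z\subseteq X$, let $\psi(Z)$ be the least squared norm of a point in the convex hull of $\{\chi(x):x\in Z\}$. Define

$$\rho(Z)=2U\,(m-\psi(Z)). \tag{21}$$

Then $0\le\rho(Z)\le2Um$, and $\rho$ does not decrease when $Z$ is enlarged.

Suppose that the members of $Z$ agree on their first $j-1$ bits, and that bit $j$ splits $Z$ into nonempty parts $Z_0$ and $Z_1$. For $t=0,1$, choose a distribution $\mu_t$ on $Z_t$ under which the mean $V_t$ of $\chi$ has $\|V_t\|^2=\psi(Z_t)$. Let $V_{tu}$ be the part of $V_t$ in the coordinates $(u,\cdot)$. It is the distribution of $r_u$ under $\mu_t$.

Draw $x,x'$ from $\mu_0$ and $y,y'$ from $\mu_1$, all independently. Then $\bar D_j(x,y)$ is positive, while $\bar D_j(x,x')$ and $\bar D_j(y,y')$ are negative. Any two values of $\bar D_j$ differ by an integer, since $w_{j1},\dots,w_{jm}$ are integers. Hence

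$$2\le\mathbb E\big(2\bar D_j(x,y)-\bar D_j(x,x')-\bar D_j(y,y')\big)=-\sum_{u=1}^mw_{ju}\|V_{0u}-V_{1u}\|^2\le U\|V_0-V_1\|^2. \tag{22}$$

The parallelogram law and (22) give

$$\psi(Z)\le\Big\|\frac{V_0+V_1}2\Big\|^2\le\frac{\psi(Z_0)+\psi(Z_1)}2-\frac1{2U}.$$

Thus both parts have $\rho$ at most $\rho(Z)$, and at least one has $\rho$ at most $\rho(Z)-1$. So

$$2^{\rho(Z_0)}+2^{\rho(Z_1)}\le\tfrac32\cdot2^{\rho(Z)}. \tag{23}$$

We now count as one does for decision trees of bounded rank [17]. We claim that $|Z|\le(3/2)^t\,2^{\rho(Z)}$ whenever the members of $Z$ agree on their first $N-t$ bits. For $t=0$ this holds because $|Z|=1$. For $t\ge1$, we split $Z$ by bit $N-t+1$. If one part is empty, the claim for $t-1$ applies to $Z$ itself. Otherwise we apply it to both parts and use (23).

Taking $Z=X$ and $t=N$, we get $2^{N-H_1m}\le(3/2)^N2^{2Um}$, that is,

$$N\log(4/3)\le2d\,(H_1+2U). \tag{24}$$

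This proves (b). The statements for $b_i$ follow by exchanging $A$ and $B$. ∎

### 4.5 Number of connections

**Theorem 4** *In a two-layer threshold network for $n$-bit addition, the number of connections from inputs to hidden neurons is*

*(a) $\Omega(n^2/\log\log n)$, for arbitrary real weights;*

*(b) $\Omega(n^2/U)$, if the hidden-to-output weights are integers of magnitude at most $U$, all other weights being arbitrary;*

*(c) $\Omega(n^2)$, for arbitrary real weights, provided that (8) holds.*

**Proof** Consider the input $a_i$, with $N$ and $d$ as in Theorem 3. If $d\le n$, then Theorem 3(a) and (7) give $N=O(d\log\log n)$. If $d>n$, this is trivial. Likewise, Theorem 3(b) gives $N=O(Ud)$ in case (b), and Theorem 3(a) with (8) gives $N=O(d)$ in case (c). We sum the resulting bounds on $d$ over $N=1,\dots,n-1$. ∎

Architectures A1, A2 and A3 have $O(n^2)$ connections and $U\le2$. By (b), they are optimal in connections, up to a constant factor, among two-layer threshold networks with bounded integer hidden-to-output weights. Among all two-layer threshold networks, they are optimal up to a factor $O(\log\log n)$, and up to a constant factor given (8).

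Theorem 4 also holds for subtraction modulo $2^n$. Complementing the bits of $A$ and all the outputs turns a subtractor into an adder with the same connections. For addition of $k\ge2$ numbers of $n$ bits, each of the three bounds is multiplied by $k$. Indeed, Theorem 3 applies to the bits of any one operand, once we keep a second operand and set the remaining $k-2$ to zero.

## 5 Conclusions

We have shown that two-layer threshold adders need $\Omega(n^2/\log\log n)$ connections, compared with the bound $\Omega(n\log n)$ obtained from [4, 5]. The $O(n^2)$ connections of [1] are of the optimal order for bounded integer hidden-to-output weights. Given the sunflower bound (8), they are of the optimal order for all weights. The bound depends on both the type of neuron and the function computed: sigmoidal hidden neurons add with $O(n\log n)$ connections, and threshold gates compute two's complement with $O(n\log^2n)$.

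Several questions remain. The proof of Theorem 3(a) uses only that the equality tests determine $\delta$, and not that they do so through the linear expressions (18). A direct proof of Theorem 4(c) which avoids (8) may therefore exist. For addition of $k$ numbers, the extensions in [1] give $O(k^2n^2)$ connections, so a factor of about $k$ separates the two sides. Finally, the network of Theorem 1 uses very large weights and high precision. It would be useful to know how many connections a two-layer sigmoidal adder needs when both are limited.

## References

[1] P. Gupta and P. G. Poonacha, "Depth-optimal $O(n)$-node neural networks for $n$-bit addition," Department of Electrical Engineering, Indian Institute of Technology, Bombay.

[2] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, 35, 1960.

[3] "Sunflowers and friends: new bounds via quasi-additivity," arXiv:2612.41326. The OpenAI preprint is reference 18 there.

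[4] A. K. Chandra, S. Fortune and R. Lipton, "Lower bounds for constant depth circuits for prefix problems," *Proc. ICALP*, 1983.

[5] D. Dolev, C. Dwork, N. Pippenger and A. Wigderson, "Superconcentrators, generalizers and generalized connectors with limited depth," *Proc. STOC*, 1983.

[6] H. Zhou and J. Li, "ScaleShift: base-two wire lower bounds for threshold circuits," arXiv:2612.00239, 2026.

[7] D. M. Kane and R. Williams, "Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits," *Proc. STOC*, 2016.

[8] R. Paturi and M. E. Saks, "Approximating threshold circuits by rational functions," *Information and Computation*, 112, 1994.

[9] R. E. Ladner and M. J. Fischer, "Parallel prefix computation," *J. ACM*, 27, 1980.

[10] J. Li, D. Reichman, R. Williams and T. Wu, "New gate, weight and wire complexity bounds for sigmoid neural networks," arXiv:2611.21910, 2026.

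[11] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, 6, 1993.

[12] T. Bell, S. Chueluecha and L. Warnke, "Note on sunflowers," *Discrete Mathematics*, 344, 2021.

[13] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, 194, 2021.

[14] T. Radzik, "Newton's method for fractional combinatorial optimization," *Proc. FOCS*, 1992.

[15] R. A. Servedio, "Every linear threshold function has a low-weight approximator," *Computational Complexity*, 16, 2007.

[16] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 51, 1945.

[17] A. Ehrenfeucht and D. Haussler, "Learning decision trees from random examples," *Information and Computation*, 82, 1989.
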